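# How Far from Universal? The Exact Codimension of Failure in Willems' Fundamental Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** An input is universal if its data span all length-$L$ trajectories of every controllable system with $n$ states, from every initial state. Shakouri, van Waarde, and Camlibel proved that this is equivalent to persistency of excitation of order $n+L$. We sharpen this equivalence to a dimension formula. For every finite input and any numbers of inputs and outputs, we compute the exact codimension of the set of controllable systems on which the input can fail. We do the same for the set of failing pairs of a system and an initial state. Both depend on the input only through ranks of its Hankel matrices. For input-state data, and inputs persistently exciting of order $L$ but not $n+L$, the same formulas give the best possible exponents for the volume of near-failures in compact sets of controllable systems and initial states.

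## I. Introduction

Data-driven simulation and control often replace a model by the Hankel matrix of one measured trajectory. The fundamental lemma of Willems et al. [1] justifies this. If a controllable system with $n$ states is driven by an input that is persistently exciting of order $n+L$, then the Hankel matrix of depth $L$ spans all trajectories of length $L$. Shakouri, van Waarde, and Camlibel [2] called an input *universal* if it achieves this for all controllable systems and initial states. They proved that every universal input is persistently exciting of order $n+L$.

Less is known about the remaining inputs. For single-input systems, almost every system has an initial state that makes the input-state data rank deficient [2, Sec. IV-B], although such initial states are special [3]. Yang and Lee [4] treat single-input single-output systems driven by signal generators, and give conditions under which the bad initial states form a null set. For multi-input systems, [5] studies universality for identification under prior knowledge. It gives sufficient rank conditions that involve the system matrices, and classes of systems for which persistency of excitation remains necessary. For an infinite-horizon notion of excitation, [6] gives separate necessary and sufficient conditions. These works leave the following question open:

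*Given an arbitrary input, how large is the set of systems on which it fails?*

We answer it by an exact formula for the codimension of this set. The theorem of [2] is the case of the formula in which the set is empty. The formula also characterizes the inputs that work for almost every system from all initial states, and gives their minimal length. The proof reduces the data, for any input that is persistently exciting of order $L$, to a Krylov matrix with $m+1$ chains, where $m$ is the number of inputs.

Section II formulates the problem, and Section III states and proves the formula. Section IV derives consequences and treats nearly rank-deficient data. Section V contains examples, and Section VI concludes.

*Notation.* We write $[a,b]$ for an integer interval and $a_+=\max\{a,0\}$. The vector $v_{[0,T-1]}$ stacks $v(0),\dots,v(T-1)$. For $k\in[1,T]$, the Hankel matrix $\mathcal H_k(v_{[0,T-1]})$ has columns $v_{[t,t+k-1]}$, $t\in[0,T-k]$. The signal is *persistently exciting* (PE) of order $k$ if $k\le T$ and this matrix has full row rank. The row space of $M$ is $\operatorname{row}M$. The degree of a rational vector is the highest power of $z$ in its expansion at infinity, with $\deg 0=-\infty$.

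"Generic" means outside a proper algebraic subset. Dimension refers to semialgebraic sets, and $\operatorname{codim}\varnothing=\min\varnothing=\infty$. We use the fiber dimension theorem [7, Secs. 2.8, 9.3]: if all nonempty fibers of a semialgebraic map have dimension at most (at least) $d$, then the dimension of its domain exceeds that of its image by at most (at least) $d$.

## II. Problem Statement

Fix positive integers $n,m,p,T$ and $L\in[1,T]$. Consider

$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),\qquad x(0)=x_0,$$

with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, and $y(t)\in\mathbb R^p$. Let $\mathcal M$ be the space of all $(A,B,C,D)$, and let $\mathcal M_{\rm cont}$ be the subset on which $(A,B)$ is controllable. Let $\mathfrak B_L(A,B,C,D)$ be the space of input-output trajectories of length $L$. We abbreviate $u=u_{[0,T-1]}$ and $y=y_{[0,T-1]}$. The desired property of the data is

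$$\mathfrak B_L(A,B,C,D)=\operatorname{im}\begin{bmatrix}\mathcal H_L(u)\\ \mathcal H_L(y)\end{bmatrix}.\tag{1}$$

**Proposition 1** ([1], [2, Thm. 4]). *Equality (1) holds for all systems in $\mathcal M_{\rm cont}$ and all $x_0$ if and only if $u$ is PE of order $n+L$.*

Inputs that violate this condition can behave very differently from one another.

**Example 2.** Let $n=p=L=1$, $m=2$, $B=[b_1\ b_2]$, and $C\ne0$. Let $e_1,e_2$ be the unit vectors of $\mathbb R^2$. For the input $(e_1,e_2,0)$, equality (1) fails exactly when $x(2)=0$. Every system with $A\neq0$ has an initial state for which this happens. For the input $(e_1,0,e_2,0)$, it fails exactly when $x(1)=x(3)=0$, which requires $b_2=0$. Neither input is PE of order 2.

**Definition 3.** The *failure sets* of $u$ are

$$\begin{aligned}\mathcal F_0&=\{(A,B,C,D,x_0)\in\mathcal M_{\rm cont}\times\mathbb R^n\mid \text{(1) fails}\},\\ \mathcal F_1&=\{(A,B,C,D)\in\mathcal M_{\rm cont}\mid \text{(1) fails for some }x_0\}.\end{aligned}$$

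Both sets are semialgebraic. Our problem is to find their codimensions in $\mathcal M\times\mathbb R^n$ and $\mathcal M$, respectively.

## III. Main Results

Put $r_k=\operatorname{rank}\mathcal H_k(u)$ for $k\in[1,T]$. To cover short inputs, put $r_k=T+1-k$ for $k>T$. Then $u$ is PE of order $k$ exactly when $r_k=mk$. For $\nu\in\{0,1\}$ and $e\geq 0$, define

$$\gamma_\nu(e)=\min\big\{(r_{L+k}-mL-\nu k+1+e)_+\ \big|\ k\in[1,n],\ r_{L+k}<m(L+k)\big\}.\tag{2}$$

**Theorem 4.** *If $u$ is not PE of order $L$, then (1) fails for every system and initial state. If $u$ is PE of order $L$, then*

$$\operatorname{codim}\mathcal F_\nu=\gamma_\nu\big((n-pL)_+\big),\qquad \nu=0,1.$$

The minimum in (2) is over the empty set exactly when $u$ is PE of order $n+L$. Thus Theorem 4 contains Proposition 1, which our proof does not use.

The first assertion holds because the input part of a trajectory is free. For the rest of this section, $u$ is PE of order $L$ and $e=(n-pL)_+$. We need four lemmas. Define

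$$U(z)=\sum_{t=0}^{T-1}u(t)z^{-t-1},\qquad M(z)=\begin{bmatrix}I_m&z^{T+1}U(z)\\0&z^{T+1}\end{bmatrix}.$$

Every nonsingular polynomial matrix can be row reduced [8, Sec. 6.3]. Hence there are a unimodular polynomial matrix $G$ and integers $0\le d_1\le\dots\le d_{m+1}$ such that

$$GM=\operatorname{diag}(z^{d_1},\dots,z^{d_{m+1}})\,R,\tag{3}$$

where $R$ and $R^{-1}$ are proper. Taking determinants gives $\sum_i d_i=T+1$. Such indices, and the next lemma, are classical in the kernel theory of block Hankel matrices [9]. We include the short proof.

**Lemma 5.** *For all $k\ge1$, we have $r_k=mk-\sum_i(k-d_i)_+$.*

*Proof.* Consider the space of polynomial rows $[\eta\ \pi]$, with $\pi$ scalar, such that $\deg([\eta\ \pi]M)\le k-1$. Write $[\eta\ \pi]=aG$. By (3), the condition is $\deg a_i\le k-1-d_i$ for all $i$. So the space has dimension $\sum_i(k-d_i)_+$.

The condition also reads $\deg\eta\le k-1$ and $\deg(\eta U+\pi)\le k-T-2$. If $k\le T$, this determines $\pi$ from $\eta$ and says that the coefficient row of $\eta$ annihilates $\mathcal H_k(u)$. If $k>T$, it leaves the $mk$ coefficients of $\eta$ and $k-T-1$ coefficients of $\pi$ free. In both cases the dimension is $mk-r_k$. ∎

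In particular, $u$ is PE of order $k$ exactly when $k\le d_1$. Set

$$\delta_i=d_i-L\ge0,\qquad \kappa=\delta_1+1,\qquad \Delta_k=\sum_i\min\{\delta_i,k\},\qquad \tau_k=\#\{i\mid\delta_i\ge k\}.$$

Since $\Delta_k-\Delta_{k-1}=\tau_k$ is nonincreasing, $\Delta_k$ is concave in $k$. Lemma 5 gives $r_{L+k}=mL+\Delta_k-k$, and therefore

$$\gamma_\nu(e)=\min_{k\in[\kappa,n]}(f_\nu(k)+e)_+,\qquad f_\nu(k):=\Delta_k-(1+\nu)k+1.\tag{4}$$

From $\Delta_\kappa=(m+1)(\kappa-1)+\tau_\kappa$ and $\tau_\kappa\le m$, we also obtain

$$\kappa(\tau_\kappa-\nu)\le f_\nu(\kappa)\le\kappa(m-\nu).\tag{5}$$

Write $G=\sum_lG_lz^l$ and $G^{-1}=\sum_l\Gamma_lz^l$. For each $A$, the formulas

$$Z=\sum_lA^l[B\ \ x_0]\Gamma_l,\qquad [B\ \ x_0]=\sum_lA^lZG_l\tag{6}$$

define mutually inverse linear maps. Let $Z_i$ be the $i$th column of $Z$, and let $K$ be the Krylov matrix with columns

$$A^lZ_i,\qquad i\in[1,m+1],\quad l\in[0,\delta_i-1].$$

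Let $s=[s_1\ \cdots\ s_{m+1}]$ be the last row of $G^{-1}$. Put $X=\mathcal H_1(x_{[0,T-L]})$, and let $\mathcal O_L$ stack $C,CA,\dots,CA^{L-1}$.

**Lemma 6.** *The following statements hold.*

*(a) The polynomials $z^ls_i$, $l\in[0,\delta_i-1]$, are linearly independent and have degree at most $T-L$. The matrix $\Phi$ whose columns are their coefficient vectors satisfies $\operatorname{im}\Phi=\ker\mathcal H_L(u)$ and $X\Phi=K$.*

*(b) Equality (1) fails if and only if $wK=0$ for some nonzero $w\in\operatorname{row}\mathcal O_L$.*

*Proof.* (a) Let $q_i$ consist of the first $m$ entries of column $i$ of $G^{-1}$. By (3), column $i$ of $M^{-1}G^{-1}$ has degree at most $-d_i$. That is,

$$\deg(q_i-Us_i)\le-d_i,\qquad \deg s_i\le T+1-d_i.$$

Suppose $\sum_i\phi_is_i=0$ with polynomials $\phi_i$ of degree less than $\delta_i$. Then $\sum_i\phi_iq_i=\sum_i\phi_i(q_i-Us_i)$ is a polynomial of negative degree, hence zero. Thus $G^{-1}\phi=0$, and $\phi=0$.

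Now let $g=\sum_tg_tz^t=z^ls_i$ with $l<\delta_i$. Then $\deg g\le T-L$ and $\deg(z^lq_i-Ug)\le-L-1$. So the coefficients of $z^{-1},\dots,z^{-L}$ in $Ug$ vanish, which says that the coefficient vector of $g$ lies in $\ker\mathcal H_L(u)$. This kernel has dimension $T-L+1-mL=\sum_i\delta_i$, so it equals $\operatorname{im}\Phi$.

Moreover, $z^lq_i$ is the polynomial part of $Ug$. Its coefficient of $z^j$ is therefore $\sum_{t>j}g_tu(t-1-j)$. By (6),

$$\sum_tg_tx(t)=g(A)x_0+\sum_{j\ge0}A^jB\sum_{t>j}g_tu(t-1-j)=A^lZ_i.$$

(b) We have $\dim\mathfrak B_L=mL+\operatorname{rank}\mathcal O_L$. Also, $\mathcal H_L(y)-\mathcal O_LX$ is a left multiple of $\mathcal H_L(u)$. By (a), the matrix in (1) has rank $mL+\operatorname{rank}(\mathcal O_LK)$. Its image lies in $\mathfrak B_L$, so (1) fails exactly when $\operatorname{rank}(\mathcal O_LK)<\operatorname{rank}\mathcal O_L$. ∎

The *grade* of a row $w$ with respect to $A$ is $\dim\operatorname{span}\{wA^l\mid l\ge0\}$. It is the degree of the *minimal polynomial* of $w$, the monic polynomial $\chi$ of least degree with $w\chi(A)=0$. If $wK=0$ and $w$ has grade at most $\delta_1$, then $wA^lZ=0$ for all $l$. By (6), $wA^lB=0$ for all $l$. Consequently,

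$$(A,B)\text{ controllable},\quad w\ne0,\quad wK=0\quad\Longrightarrow\quad w\text{ has grade at least }\kappa.\tag{7}$$

Let $C_1,\dots,C_p$ be the rows of $C$. The elements of $\operatorname{row}\mathcal O_L$ are the rows

$$\omega(C,c)=\sum_{i=1}^pC_ic_i(A),$$

where $c=(c_1,\dots,c_p)$ consists of polynomials of degree less than $L$.

**Lemma 7.** *For $k\in[1,n]$, the set of $(A,C,w)$ such that $w\in\operatorname{row}\mathcal O_L$ has grade $k$ has dimension at most $n^2+pn+k-e$.*

*Proof.* Fix a monic $\chi$ of degree $j\in[0,n]$. The pairs $(A,w)$ for which $w$ has minimal polynomial $\chi$ form a set of dimension $n^2$. Indeed, the independent rows $w,\dots,wA^{j-1}$ give $nj$ parameters. Together with $\chi$, they prescribe $A$ on their span, which leaves $n(n-j)$ parameters. Letting $\chi$ range over the monic polynomials of degree $k$ proves the lemma when $e=0$.

A nonzero polynomial $g$ has finitely many monic divisors. So the same count shows that $\{(A,w)\mid wg(A)=0\}$ has dimension $n^2$.

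Let $e>0$. Fix $c\ne0$ and a monic $\chi$ of degree $k$, and consider the pairs $(A,C)$ with $\omega(C,c)\chi(A)=0$. Let $g=\gcd(c_1\chi,\dots,c_p\chi)$, and choose a unimodular $V$ with $c_i\chi=V_{i1}g$ for all $i$. The invertible polynomial substitution $C_j'=\sum_iC_iV_{ij}(A)$ turns the equation into $C_1'g(A)=0$. These pairs therefore form a set of dimension $n^2+(p-1)n$. Adding the $pL+k$ parameters of $(c,\chi)$ and setting $w=\omega(C,c)$ gives the bound. ∎

The last lemma provides output matrices for the reverse estimate. Let $\mathcal R_k\subseteq\mathbb R^{1\times n}$ be the space of rows supported on the first $k$ coordinates.

**Lemma 8.** *Let $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ have distinct real eigenvalues. Let $W\subseteq\mathcal R_k$ be a subspace containing a row $w^*$ whose first $k$ entries are nonzero. Then there is $(C,c)$ such that $\omega(C,c)=w^*$, the derivative of $\omega$ at $(C,c)$ is surjective, and*

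$$\dim(W+\operatorname{row}\mathcal O_L)\ge\min\{n,\ \dim W+pL-1\}.$$

*Proof.* Put $h=\min\{L-1,n-k\}$. Take $c_2=\dots=c_p=0$ and $c_1=\prod_{j=1}^{L-1}(z-\mu_j)$, where $\mu_j=\lambda_{k+j}$ for $j\le h$ and the other $\mu_j$ are not eigenvalues of $A$. Let entry $j$ of $C_1$ be $w_j^*/c_1(\lambda_j)$ for $j\le k$, one for $k<j\le k+h$, and zero otherwise. Then $\omega(C,c)=w^*$.

The rows $v_j=C_1\prod_{i\ne j}(A-\mu_iI)$ lie in $\operatorname{row}\mathcal O_L$. For $j\le h$, the row $v_j$ is a nonzero multiple of the $(k+j)$th unit row modulo $\mathcal R_k$. Variations of $c_1$ produce these rows, and variations of $C_1$ produce all unit rows with index outside $[k+1,k+h]$. So the derivative is surjective.

For $j>h$, the row $v_j\in\mathcal R_k$ has entries $w_i^*/(\lambda_i-\mu_j)$, $i\le k$. As $\mu_j$ varies, such rows span $\mathcal R_k$. Choose these $\mu_j$ successively so that each $v_j$ enlarges the span of $W$ and the previous choices, until $\mathcal R_k$ is reached. Then

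$$\dim(W+\operatorname{span}\{v_1,\dots,v_{L-1}\})=h+\min\{k,\ \dim W+L-1-h\}=\min\{n,\ \dim W+L-1\}.$$

This subspace has a complement spanned by unit rows. If $C_i$ has at most $L$ nonzero entries, then $C_i,\dots,C_iA^{L-1}$ span the corresponding unit rows, by Vandermonde's determinant. Hence each of $C_2,\dots,C_p$ can add $L$ dimensions until $n$ is reached. ∎

*Proof of Theorem 4.* If $\kappa>n$, both failure sets are empty by Lemma 6(b) and (7). Assume $\kappa\le n$.

*Step 1: Lower bound.* Let $\mathcal E_k$ be the set of all $(A,B,C,D,x_0)$ for which some $w\in\operatorname{row}\mathcal O_L$ of grade $k$ satisfies $wK=0$. By Lemma 6(b) and (7), $\mathcal F_0\subseteq\bigcup_{k=\kappa}^n\mathcal E_k$.

For fixed $(A,C,w)$ as in Lemma 7, the equation $wK=0$ imposes $\Delta_k$ independent linear conditions on $Z$, and hence on $(B,x_0)$. Forgetting $w$ lowers the dimension by at least one, because $w$ can be scaled. Lemma 7 thus gives

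$$\operatorname{codim}\mathcal E_k\ge\Delta_k-k+e+1=f_0(k)+e.$$

Adding to $x_0$ a vector annihilated by all $wA^l$ does not change $wK=wX\Phi$. So the nonempty fibers of $\mathcal E_k$ over $\mathcal M$ have dimension at least $n-k$. The projection of $\mathcal E_k$ to $\mathcal M$ therefore has codimension at least $f_1(k)+e$. By (4), $\operatorname{codim}\mathcal F_\nu\ge\gamma_\nu(e)$.

*Step 2: Choice of the grade.* For the upper bound, fix $\nu$. Take $k=\kappa$ if $f_\nu(\kappa)\le f_\nu(n)$, and $k=n$ otherwise. By concavity, $k$ minimizes $f_\nu$ on $[\kappa,n]$. Write $f=f_\nu(k)$. Then

$$k(\tau_k-\nu)\le f_+.\tag{8}$$

In the first case this follows from (5). In the second, concavity forces the last increment $\tau_n-1-\nu$ of $f_\nu$ to be negative, so $\tau_n\le\nu$.

*Step 3: A failing system.* Let $\mathcal I$ be the set of the $\Delta_k$ pairs $(i,l)$ with $0\le l<\min\{\delta_i,k\}$. For a polynomial row $a=[a_1\ \cdots\ a_{m+1}]$, put $\hat a=(z^la_i)_{(i,l)\in\mathcal I}$. Consider the rows $a$ with $\deg a_i\le k-1-\delta_i$, so that $a_i=0$ when $\delta_i\ge k$. All entries of $\hat a$ have degree at most $k-2$. The space

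$$Y=\operatorname{span}\{\hat a(\lambda)\mid\lambda\in\mathbb R\}\subseteq\mathbb R^{\Delta_k}$$

has the same dimension as the span of these entries. Hence $\dim Y\le\min\{k-1,\ \Delta_k-k\tau_k\}$.

Monomials $a_i$ attain this bound. For each $\delta_i<k$, the exponents of the corresponding entries form an interval of $\delta_i$ integers, which can be placed anywhere in $[0,k-2]$. These intervals can be made either disjoint or covering. So the bound is attained for generic $a$.

Let $\eta$ consist of the first $m$ entries of $aG$. For generic $a$, we also have $\eta\ne0$. Indeed, $a=[1\ 0\ \cdots\ 0]$ is allowed, and for this choice $\eta=0$ would imply $d_1\ge T+1$, contradicting $\sum_id_i=T+1$. Fix $a$ with both generic properties. Then $\operatorname{codim}Y=\max\{f_0(k),k\tau_k\}$.

For real $\lambda_1,\dots,\lambda_n$, put $S_0=\{0\}$ and $S_1=\operatorname{span}\{\hat s(\lambda_1),\dots,\hat s(\lambda_k)\}$. By Lemma 6(a), the entries of $\hat s$ are independent, so the vectors $\hat s(\lambda)$, $\lambda\in\mathbb R$, span $\mathbb R^{\Delta_k}$. Thus, for generic $\lambda_1,\dots,\lambda_n$, the $\lambda_j$ are distinct, $\eta(\lambda_j)\ne0$, $\dim S_1=\min\{k,\Delta_k\}$, and

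$$\operatorname{codim}(Y+S_\nu)=(\operatorname{codim}Y-\nu k)_+=f_+.\tag{9}$$

The last equality uses (8). By interpolation, $\hat a(\lambda_1),\dots,\hat a(\lambda_k)$ span $Y$.

Take $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. Let row $j$ of $[B\ \ x_0]$ be $a(\lambda_j)G(\lambda_j)$ for $j\le k$, and a row of ones for $j>k$. This choice of $B$ adapts the construction in [2, Lem. 5]. Every row of $B$ is nonzero, so $(A,B)$ is controllable. Since $A$ is diagonal, (6) multiplies row $j$ of $[B\ \ x_0]$ by $G(\lambda_j)^{-1}$. Hence row $j$ of $Z$ is $a(\lambda_j)$ for $j\le k$.

Every $w\in\mathcal R_k$ has grade at most $k$. For such $w$, and any $B$ and $x_0$, the equation $wK=0$ is therefore equivalent to

$$\Psi(w,B,x_0):=(wA^lZ_i)_{(i,l)\in\mathcal I}=0.$$

At our choice of $(B,x_0)$, we have $\Psi=\sum_{j\le k}w_j\hat a(\lambda_j)$. This vanishes at the row $w^*\in\mathcal R_k$ with entries

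$$w_j^*=\prod_{i\le k,\ i\ne j}(\lambda_j-\lambda_i)^{-1},$$

because divided differences on $k$ nodes annihilate polynomials of degree at most $k-2$.

At this point, $\partial\Psi/\partial x_{0,j}=w_j^*\hat s(\lambda_j)$ for $j\le k$, and $\partial\Psi/\partial x_{0,j}=0$ for $j>k$. The derivatives of $\Psi$ in $w$ and in $x_0$ thus have images $Y$ and $S_1$. The derivative in $(B,x_0)$ is surjective, by (6) and because $w^*$ has grade $k$.

Define

$$W=\Big\{w\in\mathcal R_k\ \Big|\ \sum_{j\le k}w_j\hat a(\lambda_j)\in S_\nu\Big\}.$$

It contains $w^*$. By (9), $\dim W=k-\Delta_k+f_++\dim S_\nu$. If $\dim S_\nu=\nu k$, this equals $1+(-f)_+$. Otherwise $\nu=1$ and $\Delta_k<k$. Then $\tau_k=0$, so $f_1$ decreases strictly from $k$ on. This forces $k=n$, and we have $f<0$ and $\dim W=n$. In both cases,

$$f_++(n-pL+1-\dim W)_+\le(f+e)_+.\tag{10}$$

Choose $(C,c)$ by Lemma 8.

*Step 4: Deformations.* Keep $A$ fixed and consider the map

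$$(w,c,B,x_0,C)\mapsto\big(\Psi(w,B,x_0),\ \omega(C,c)-w\big),\qquad w\in\mathcal R_k.$$

It vanishes at the constructed point, and its derivative there is surjective. So its zero set is locally a manifold. Nearby zeros have $w\ne0$ and $(A,B)$ controllable. By Lemma 6(b), they violate (1) for every $D$.

Project this manifold by forgetting $(w,c)$ if $\nu=0$, and $(w,c,x_0)$ if $\nu=1$. Since the full derivative is surjective, the image of the tangent space has the same codimension as the image of the partial derivative in the forgotten variables. The latter image projects onto $Y+S_\nu$ in the first component. Its intersection with $\{0\}\times\mathbb R^{1\times n}$ is $\{0\}\times(W+\operatorname{row}\mathcal O_L)$. By (9), Lemma 8, and (10), its codimension is

$$f_++n-\dim(W+\operatorname{row}\mathcal O_L)\le(f+e)_+=\gamma_\nu(e).$$

Thus the fiber of $\mathcal F_\nu$ over $A$ has codimension at most $\gamma_\nu(e)$. By a change of state coordinates, the same holds over every matrix similar to $A$. As the generic $\lambda_j$ vary, these matrices fill a nonempty open subset of $\mathbb R^{n\times n}$. Hence $\operatorname{codim}\mathcal F_\nu\le\gamma_\nu(e)$. ∎

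## IV. Discussion and Further Results

### A. Universality outside a small set

Every list $\delta=(\delta_1,\dots,\delta_{m+1})$ of nonnegative integers occurs, up to order, for some input. Put $d_i=L+\delta_i$. Apply the $m$ unit vectors in turn, preceded, separated, and followed by runs of $d_1-1,\dots,d_{m+1}-1$ zeros. Each row of $\mathcal H_k(u)$ has at most one nonzero entry, so the rank is the number of nonzero columns:

$$r_k=T+1-k-\sum_i(d_i-k)_+=mk-\sum_i(k-d_i)_+.$$

By Lemma 5, this *impulse train* has the prescribed indices.

**Corollary 9.** *Let $u$ be any input, and put $n_L=\min\{n,pL\}$.*

*(a) If $u$ is not PE of order $n+L$, then $\operatorname{codim}\mathcal F_\nu\le(m-\nu)n+(n-pL)_+$. Some input of length $(m+1)(n+L)-2$ attains this bound.*

*(b) Equality (1) holds for almost every system and every initial state if and only if $u$ is PE of order $L$ and*

$$r_{n+L}\ge mL+n_L.$$

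*The shortest such inputs have length $(m+1)L+n+n_L-1$.*

*(c) Equality (1) holds for almost every pair of a system and an initial state if and only if $u$ is PE of order $L$ and $T\ge(m+1)L+n_L-1$.*

*Proof.* By the first assertion of Theorem 4, we may assume that $u$ is PE of order $L$. Part (a) follows from (4) and (5), with equality for $\delta=(n-1,n,\dots,n)$.

A semialgebraic set is null exactly when its codimension is positive. So $\mathcal F_\nu$ is null exactly when $\Delta_k-(1+\nu)k\ge n_L-n$ for all $k\in[\kappa,n]$. The left side is concave and vanishes at $k=0$, while the right side is nonpositive. The condition is therefore equivalent to $\Delta_n\ge\nu n+n_L$, which also holds when $\kappa>n$.

For $\nu=1$, this is the rank condition in (b). Since $\Delta_n\le\sum_i\delta_i=T+1-(m+1)L$, it requires the stated length, and $\delta=(0,\dots,0,n_L,n)$ attains that length. For $\nu=0$, it is equivalent to $\sum_i\delta_i\ge n_L$, because $\Delta_n\ge\min\{n,\sum_i\delta_i\}$. ∎

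Part (a) strengthens the necessity statement of Proposition 1: an input that works outside any set of systems of codimension greater than $(m-1)n+(n-pL)_+$ is already PE of order $n+L$.

Part (b) lowers the required rank of $\mathcal H_{n+L}(u)$ from $m(n+L)$ to $mL+n_L$, the generic dimension of $\mathfrak B_L$. For $L=1$ and $p=n$, this rank is $n+m$, as in the necessary condition of [6, Thm. 1] for an infinite horizon. The minimal length is then $2n+m$, which is also the length required by the sufficient condition of [5, Thm. 9]. Part (c) is a multivariable counterpart of [4, Cor. 2] for arbitrary inputs.

### B. Nearly rank-deficient data

Sensitivity to noise is governed by the smallest singular value of the input-state data matrix; see [5, Lem. 19] for $L=1$. Define

$$\sigma(A,B,x_0)=\min_{\|[v\ w]\|=1}\|v\mathcal H_L(u)+wX\|.$$

Let $\Omega$ be a compact set of triples $(A,B,x_0)$ with $(A,B)$ controllable. Let $\mathcal N_0(\varepsilon)$ be the subset of $\Omega$ on which $\sigma\le\varepsilon$, and let $\mathcal N_1(\varepsilon)$ be its projection to the pairs $(A,B)$. We write $\operatorname{vol}$ for Lebesgue measure.

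**Theorem 10.** *Let $u$ be PE of order $L$ but not of order $n+L$, and let $\nu\in\{0,1\}$.*

*(a) For every such $\Omega$ and every $\gamma<\gamma_\nu(0)$, we have $\operatorname{vol}\mathcal N_\nu(\varepsilon)=O(\varepsilon^\gamma)$ as $\varepsilon\to0$.*

*(b) There are such an $\Omega$ and a constant $\alpha>0$ with $\operatorname{vol}\mathcal N_\nu(\varepsilon)\ge\alpha\varepsilon^{\gamma_\nu(0)}$ for all small $\varepsilon>0$.*

*Proof.* (a) Let $\varepsilon$ be small. The symbol $\lesssim$ hides constants that may depend on $u$, $\Omega$, $\gamma$, and the dimensions. Throughout, $A$ is bounded and $\frac12\le\|w\|\le2$. In integrals we ignore the null set of $(A,w)$ where $w$ has grade less than $n$.

Apply Gram–Schmidt to $w,wA,\dots,wA^{n-1}$. Let $\xi_0,\dots,\xi_{n-1}$ be the resulting orthonormal rows, and let $\rho_l$ be the distance of $wA^l$ from the span of the preceding rows. Then $\xi_{l-1}A\in\operatorname{span}\{\xi_0,\dots,\xi_l\}$, and its $\xi_l$-coordinate is $h_l=\rho_l/\rho_{l-1}\le\|A\|$. When $wA^t$ is expanded in this basis, every term of its $\xi_l$-coordinate contains the factor $\rho_0h_1\cdots h_l=\rho_l$. Hence that coordinate is $O(\rho_l)$ for $t\le T$.

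Put $\beta_l=\min\{1,\varepsilon/\rho_l\}$, so that $\varepsilon\lesssim\beta_l\lesssim\beta_{l+1}$. The box

$$Q(A,w)=\{\zeta\in\mathbb R^n\mid|\xi_l\zeta|\le\beta_l\text{ for all }l\}$$

has volume $2^n\prod_l\beta_l$. On this box, $|wA^t\zeta|\lesssim\varepsilon$ for $t\le T$.

Let $(A,B,x_0)\in\mathcal N_0(\varepsilon)$, and let $[v\ w']$ attain the minimum defining $\sigma$. Since $\mathcal H_L(u)$ has full row rank and $X$ is bounded, $\|v\|\lesssim\varepsilon+\|w'\|$. So $\|w'\|\gtrsim1$. Multiplying by $\Phi$ and normalizing gives a unit row $w_0$ with $\|w_0K\|\lesssim\varepsilon$. The estimate $\|wK\|\lesssim\varepsilon$ persists for all $w$ within distance $\varepsilon$ of the segment from $w_0$ to $\frac32w_0$, a set of volume $\gtrsim\varepsilon^{n-1}$. By $K=X\Phi$, it also persists when an element of $Q(A,w)$ is added to $x_0$. Fubini's theorem gives

$$\varepsilon^{n-1}\operatorname{vol}\mathcal N_\nu(\varepsilon)\lesssim\int_{\mathcal A_\varepsilon}\prod_{l=0}^{n-1}\beta_l^{-\nu}.\tag{11}$$

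Here $\mathcal A_\varepsilon$ consists of all $(A,B,x_0,w)$ with $(A,B)$ in the projection of $\Omega$, $\|x_0\|\le\Lambda$, $\frac12\le\|w\|\le2$, and $\|wK\|\le\Lambda\varepsilon$, for a large constant $\Lambda$.

The product $\rho_0\cdots\rho_{\kappa-1}$ is the square root of a Gram determinant, so it is continuous. It is bounded away from zero on $\mathcal A_\varepsilon$, uniformly for small $\varepsilon$. Otherwise a limit point as $\varepsilon\to0$ would contradict (7). Thus $\beta_l$ is comparable to $\varepsilon$ for $l<\kappa$.

In (11), change variables from $(B,x_0)$ to $Z$. By (6), the Jacobian and the range of $Z$ are bounded. The constraints $|wA^lZ_i|\le\Lambda\varepsilon$ are triangular in the coordinates $\xi_lZ_i$, with diagonal entries $\rho_l$. Integration over $Z_i$ therefore contributes $\lesssim\prod_{l<\min\{\delta_i,n\}}\beta_l$. We obtain

$$\operatorname{vol}\mathcal N_\nu(\varepsilon)\lesssim\varepsilon^{\Delta_\kappa-\nu\kappa-n+1}\iint\prod_{l=\kappa}^{n-1}\beta_l^{\tau_{l+1}-\nu}\,dw\,dA.\tag{12}$$

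If $\kappa=n$, the right side is $O(\varepsilon^{f_\nu(n)})$. Otherwise, let

$$\theta=\frac{\Delta_n-\Delta_\kappa}{n-\kappa}-\nu,\qquad P=\prod_{l=\kappa}^{n-1}\beta_l.$$

The numbers $\tau_{l+1}-\nu-\theta$, $l\in[\kappa,n-1]$, are nonincreasing and sum to zero, so their partial sums are nonnegative. By summation by parts, the integrand in (12) is $P^\theta$ times a product of nonnegative powers of the ratios $\beta_l/\beta_{l+1}$. It is therefore $\lesssim P^\theta\le P^{\theta'}$ for any fixed $\theta'<\min\{\theta,1\}$. We claim that

$$\iint P^{\theta'}\,dw\,dA\lesssim\varepsilon^{(n-\kappa)\theta'}.\tag{13}$$

For $\theta'\le0$, this follows from $P\gtrsim\varepsilon^{n-\kappa}$. For $0<\theta'<1$, use

$$P\lesssim\frac{\varepsilon^{n-\kappa}}{\rho_0\cdots\rho_{n-1}}\lesssim\varepsilon^{n-\kappa}\prod_{l=1}^{n-1}h_l^{-(n-l)}.$$

On bounded sets of matrices $A$, Lebesgue measure is dominated by a multiple of the standard Gaussian measure. For Gaussian $A$ and fixed $w$, we use the standard orthogonal reduction of Gaussian matrices (cf. [10]). Given $\xi_0A,\dots,\xi_{l-2}A$, the row $\xi_{l-1}$ is determined and $\xi_{l-1}A$ is standard Gaussian. The number $h_l$ is the norm of its component orthogonal to $\xi_0,\dots,\xi_{l-1}$. So the $h_l$ are independent chi variables with $n-l$ degrees of freedom. Each $h_l^{-(n-l)\theta'}$ has finite mean because $\theta'<1$, which proves (13).

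As $\theta'$ increases to $\min\{\theta,1\}$, the exponent given by (12) and (13) tends to $\min\{f_\nu(n),f_\nu(\kappa)\}$. If this number is positive, it equals $\gamma_\nu(0)$. Otherwise $\gamma_\nu(0)=0$, and (a) is trivial.

(b) Apply Theorem 4 with $p=n$. By Lemma 6, failure of (1) implies $\sigma=0$. Hence the set of triples with $(A,B)$ controllable and $\sigma=0$ has codimension at most $\gamma_0(0)$, and its projection has codimension at most $\gamma_1(0)$. This set is an increasing countable union of compact semialgebraic sets, so one of them satisfies the same two bounds. Let $\Omega$ be a compact neighborhood of it on which $(A,B)$ is controllable.

Since $\sigma$ is locally Lipschitz, $\mathcal N_\nu(\varepsilon)$ contains a neighborhood, of radius proportional to $\varepsilon$, of a fixed semialgebraic set of codimension at most $\gamma_\nu(0)$. Such a neighborhood has volume $\gtrsim\varepsilon^{\gamma_\nu(0)}$. ∎

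## V. Numerical Examples

**Example 11.** Let $n=p=3$, $m=2$, $L=1$, and $T=8$. Apply $e_1$ at time $t_1$, $e_2$ at time $t_2$, and zero at all other times. Theorem 4 gives the following values.

| $(t_1,t_2)$ | $\delta$ | largest PE order | $(r_2,r_3,r_4)$ | $\operatorname{codim}\mathcal F_0$ | $\operatorname{codim}\mathcal F_1$ |
|---|---|---|---|---|---|
| $(2,5)$ | $(2,2,2)$ | 3 | $(4,6,5)$ | 4 | 1 |
| $(1,3)$ | $(1,1,4)$ | 2 | $(4,4,4)$ | 3 | 0 |
| $(0,4)$ | $(0,3,3)$ | 1 | $(3,4,5)$ | 2 | 1 |
| $(0,1)$ | $(0,0,6)$ | 1 | $(2,2,2)$ | 1 | 0 |

None of these inputs is universal. The third works for almost every system from all initial states. The second can fail on an open set of systems, although its order of excitation is higher. The first and third rows show that $r_{n+L}$ alone does not determine $\operatorname{codim}\mathcal F_0$.

**Example 12.** Let $n=m=p=10$ and $L=1$. A universal input needs 120 samples. By Corollary 9, 30 samples suffice for almost every system and every initial state, and 20 suffice for almost every pair. For $30\le T\le119$, an impulse train whose indices differ by at most one has $\operatorname{codim}\mathcal F_1=T-29$. Each extra sample raises the codimension by one, until the failure set disappears at $T=120$.

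## VI. Conclusions

The ranks of the Hankel matrices of an input determine the exact dimensions of its failure sets. The equivalence between universality and persistency of excitation is the case in which these sets are empty. For input-state data, the codimensions are also the optimal volume exponents of near-failure on compact sets. The constants in these volume bounds are not explicit. We have not proved analogous bounds for input-output data with $pL<n$.
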